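\documentclass[lettersize,journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}
\usepackage{array}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{enumitem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\providecommand{\Rp}{\mathbb{R}_+}
\providecommand{\dd}{\,\mathrm{d}}
\providecommand{\E}{\mathbb{E}}
\providecommand{\Prob}{\mathbb{P}}
\providecommand{\ee}{\mathrm{e}}
\providecommand{\Var}{\mathrm{Var}}

\begin{document}

\title{The Graphex Sampling-Rate Reduction:\\
One Affine Squeeze Gives the Limit and Its Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A uniform vertex sample of a sparse graph reveals its own sampling rate $s$,
provided the number of non-isolated vertices of the whole graph and a tail
index $\sigma$ are available. This is the reduction of Xu, Zeng, Paisley and
Zhao: under a graphex model the expected vertex counts of the sample and of the
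whole have limiting ratio $s^{1+\sigma}$, which yields a plug-in estimator of
the edge count, and two further results bound the error at finite size. We give
a simpler proof of the reduction and of both bounds. The limit and its rate
follow from a single inequality, obtained by squeezing the argument of a
monotone function between two affine maps. The variance bounds follow from
counting pairs. We use no Tauberian theorem, no Poincar\'e or Efron--Stein
inequality, and no estimate of an error integral. The conclusions are somewhat
stronger than the original ones. One hypothesis disappears, the variance
constants decrease, and for a bounded marginal the vertex count concentrates for
all $0<\sigma<1$, where the original bound needs $\sigma>1/2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{K}{eeping} each vertex of a graph with probability $s$ keeps each
edge with probability $s^2$. An analyst who knows $s$ can therefore estimate the
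total number of edges by one division. An analyst who does not may try the
fraction of vertices seen, but that fraction is too small: a retained vertex
whose neighbours have all been lost does not appear in the data.

Xu, Zeng, Paisley and Zhao \cite{xu2026} quantify this loss for sparse
exchangeable graphs. With tail index $\sigma$, the visible fraction is
asymptotically $s^{1+\sigma}$, so $s$ can be solved for and substituted. Their
main result is this reduction (their Proposition~1 and Section~VI-G). At finite
size it carries a random error (their Proposition~6) and a deterministic one
(their Proposition~7). We take the theorem at full strength to mean all of these
statements together.

In \cite{xu2026} the limit, the deterministic error and the random error are
handled by three different arguments. We show that the first two are the same
argument once the graphex is compared with a power law \emph{horizontally}, and
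that the third needs only the two facts already used to compute the means.

\paragraph{Contributions.}
\begin{enumerate}[topsep=2pt,itemsep=1pt]
\item \textbf{One inequality for the limit and the remainder.} Shifting a
  $[0,1]$-valued function by $T$ changes its integral over a half-line by at
  most $T$, and dilating it rescales the integral. These two observations prove
  the scaling law with its constant and its rate
  (Proposition~\ref{prop:mean}).
\item \textbf{Variances from pair counts.} Inclusion--exclusion for two inserted
  points bounds the variance of the vertex count, without conditioning on the
  latent process (Proposition~\ref{prop:var}).
\item \textbf{A finite-size statement for the whole sparse range.} The error of
  the plug-in factorises exactly, and for a bounded marginal its random factor
  tends to one for every $0<\sigma<1$ (Proposition~\ref{prop:plug}).
\end{enumerate}

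\paragraph{Where the proof is simpler, and by how much.}
Table~\ref{tab:tools} compares the ingredients. The bare limit was never long:
the substitution in \cite{xu2026}, which replaces the marginal by its asymptotic
equivalent under the integral, can be justified by rescaling and dominated
convergence. For that statement alone our argument is more elementary but no
shorter. The saving is in the full theorem, where the separate proof of the
remainder and both functional inequalities are removed.

\begin{table}[t]
\caption{Ingredients needed beyond the Poisson formulas that give the means.}
\label{tab:tools}
\centering
\footnotesize
\begin{tabular}{l>{\raggedright\arraybackslash}p{0.43\columnwidth}%
>{\raggedright\arraybackslash}p{0.24\columnwidth}}
\toprule
 & in \cite{xu2026} & here \\
\midrule
limit & passage to the limit under an integral & affine squeeze \\[2pt]
remainder & weighted bound on a difference of exponentials; a second Gamma
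integral & the same squeeze \\[2pt]
variances & total-variance decomposition; Poisson Poincar\'e inequality, twice;
Efron--Stein inequality & counting pairs \\
\bottomrule
\end{tabular}
\end{table}

\section{Background}
\label{sec:bg}

\paragraph{The model.} Fix a symmetric measurable $W:\Rp^2\to[0,1]$ with
$\iint W<\infty$, and let $\mu(x)=\int W(x,z)\dd z$ be its marginal. The points
of a unit-rate Poisson process on $[0,\nu]\times\Rp$ each have a \emph{label}
and a \emph{type}. Given the points, distinct points of types $x$ and $z$ are
joined independently with probability $W(x,z)$. Let $e_\nu$ be the random number
of edges and $n_\nu$ the random number of non-isolated points, so that
$n_\nu\le2e_\nu$. For $0<s\le1$, the points with label at most $s\nu$ form a
uniform sample of rate $s$, and its counts are $e_{s\nu}$ and $n_{s\nu}$.

\paragraph{Two Poisson facts.} The following textbook results are all that we
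take from the theory of point processes.

\emph{Insertion.} Consider a measurable property of the graph and of $k$
distinguished points. The expected number of ordered $k$-tuples of distinct
points with this property is
\begin{equation}
\nu^k\!\int_{\Rp^k}q(x_1,\dots,x_k)\dd x_1\cdots\dd x_k ,
\label{eq:mecke}
\end{equation}
where $q$ is the probability that the property holds for $k$ extra points of
types $x_1,\dots,x_k$, inserted and joined by the same rule. This is the
multivariate Mecke equation \cite[Theorem~4.4]{last2017}, applied after
averaging over the edges.

\emph{Thinning.} If each point of type $z$ is selected independently with
probability $p(z)$, then no point is selected with probability
$\exp(-\nu\int p)$ \cite[Chapter~5]{last2017}.

\section{Related work}
\label{sec:related}

\paragraph{Graphex asymptotics.} The model is due to
\cite{caron2017,veitch2015,borgs2018}, and the exact formulas for the two means
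are from \cite{veitch2015}. Caron, Panero and Rousseau \cite{caron2023} prove
the scaling law for monotone, regularly varying marginals. They also expand the
second moments of both counts by the Mecke equation, and they obtain almost sure
asymptotics for the vertex count under a pointwise condition on the codegree
$\int W(x,z)W(x',z)\dd z$. Naulet, Roy, Sharma and Veitch \cite{naulet2021}
estimate $\sigma$ under a similar condition. The plug-in estimator of the edge
count already appears as equation~(3.1) of a preprint version of their paper.

\paragraph{Occupancy problems.} The integral that gives $\E n_\nu$ is a
continuous version of the mean number of occupied boxes in Karlin's scheme
\cite{karlin1967}. The standard treatment writes it as a Laplace transform of a
counting function and applies a Tauberian theorem
\cite[Proposition~17]{gnedin2007}. For an exact Zipf law, comparison of a sum
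with an integral suffices \cite{boytsov2017}. Remainders and finite-sample
bounds are studied in \cite{chebunin2019,decrouez2018}. Our change of coordinate
is a pointwise relative of Karlin's counting function, and the idea of inverting
the frequencies belongs to that literature.

\paragraph{What we add to \cite{xu2026} and \cite{caron2023}.} Neither the
scaling law nor the estimator is ours. The edge variance is the computation of
\cite{caron2023}, and our vertex variance starts from the same second-moment
expansion as theirs. We add the affine squeeze, and a one-line bound on the
covariance of two isolation events that can be integrated without any codegree
condition. We know of no earlier use of either step for this theorem.

\section{Theory}
\label{sec:theory}

The tail condition is
\begin{equation}
\mu(x)\sim c\,x^{-\alpha}\quad(x\to\infty),\qquad c>0,\ \alpha>1 .
\label{eq:tail}
\end{equation}
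No monotonicity of $\mu$ is assumed. Set
\begin{equation*}
\sigma=\frac1\alpha,\qquad \beta=\frac{2}{1+\sigma},\qquad
m_\nu=(\nu c)^{\sigma}\,\Gamma(1-\sigma).
\end{equation*}
The rate $s\in(0,1]$ may depend on $\nu$. Limits that involve it are taken as
$s\nu\to\infty$.

\subsection{The scaling law and its remainder}

\begin{proposition}[Reduction in expectation]
\label{prop:mean}
Assume \eqref{eq:tail}. Then $\E e_\nu=\frac{\nu^2}{2}\iint W$ and
\begin{equation}
\E n_\nu=\nu\!\int_0^\infty\!\bigl(1-\ee^{-\nu\mu(x)}\bigr)\dd x
=\nu m_\nu\,(1+o(1)),
\label{eq:mean}
\end{equation}
so that $\E e_\nu\asymp(\E n_\nu)^\beta$. Moreover, for some
$\delta=\delta(s,\nu)\to0$,
\begin{align}
\frac{\E n_{s\nu}}{\E n_\nu}&=s^{1+\sigma}(1+\delta),\label{eq:ratio}\\
\E e_{s\nu}\left(\frac{\E n_\nu}{\E n_{s\nu}}\right)^{\!\beta}
&=(1+\delta)^{-\beta}\,\E e_\nu .\label{eq:reduction}
\end{align}
If also $\mu(x)=cx^{-\alpha}+O(x^{-\alpha-\rho})$ as $x\to\infty$ for some
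$\rho>0$, then the $o(1)$ in \eqref{eq:mean} is $O(\nu^{-\tau})$ and
$\delta=O((s\nu)^{-\tau})$, where $\tau=\min(\rho,1)/\alpha$.
\end{proposition}

This contains Propositions~1 and~7 of \cite{xu2026}, without the boundedness of
$\mu$ assumed in the latter. It also accounts for the failure of the graphon
estimator: with exponent $2$ in place of $\beta$, the left side of
\eqref{eq:reduction} becomes $s^{-2\sigma}(1+\delta)^{-2}\,\E e_\nu$.

Appendix~\ref{app:proofs} has the details; the idea is to write
$\mu(x)=c\,y(x)^{-\alpha}$, so that the deviation from a power law becomes a
displacement $y(x)-x$ in the argument of a monotone function. Below $m_\nu$ we
bound the displacement by a shift, and above $m_\nu$ by a dilation. The effect
of each on the integral is known in advance, so no error integral arises.

\subsection{Pairs of points control the variance}

\begin{proposition}[Variances of the counts]
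\label{prop:var}
If $\int\mu^2<\infty$, then
\begin{align}
\Var(e_\nu)&=\E e_\nu+\nu^3\!\int\!\mu^2,\label{eq:vare}\\
\Var(n_\nu)&\le4\,\E e_\nu+\nu^3\!\int\!\mu^2 .\label{eq:varn}
\end{align}
If $\mu\le M<\infty$, which implies $\int\mu^2<\infty$, then also
\begin{equation}
\Var(n_\nu)\le4\,\E e_\nu+M\nu\,\E n_\nu .
\label{eq:varb}
\end{equation}
Hence, under \eqref{eq:tail} and $\int\mu^2<\infty$,
\begin{equation}
\frac{\mathrm{sd}(e_\nu)}{\E e_\nu}=O(\nu^{-1/2}),\qquad
\frac{\mathrm{sd}(n_\nu)}{\E n_\nu}=O(\nu^{-\gamma}),
\label{eq:rates}
\end{equation}
where $\gamma=\sigma/2$ if $\mu$ is bounded and $\gamma=\sigma-1/2$ otherwise.
\end{proposition}

Proposition~6 of \cite{xu2026} has the upper bounds $3\E e_\nu+\nu^3\int\mu^2$
and $12\E e_\nu+4\nu^3\int\mu^2$, and the exponent $\sigma-1/2$. Since
$\sigma/2>\sigma-1/2$, all three follow. The proof rests on the fact that the
isolation of one point is tied to that of another only through an edge between
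them or a common neighbour. These account for the two error terms in
\eqref{eq:pair} below.

\subsection{The plug-in on a single graph}

Let $\hat\alpha>0$ be any estimate of $\alpha$, possibly computed from the same
sample, and put $\hat\sigma=1/\hat\alpha$ and $\hat\beta=2/(1+\hat\sigma)$. When
the sample has an edge, define
\begin{equation*}
R=\frac{n_\nu}{n_{s\nu}},\qquad \hat s=R^{-1/(1+\hat\sigma)},\qquad
\hat e=\frac{e_{s\nu}}{\hat s^{\,2}}=e_{s\nu}R^{\hat\beta}.
\end{equation*}
The last equality identifies the design-based estimator at rate $\hat s$ with
extrapolation along the scaling law.

\begin{proposition}[Finite-size error of the plug-in]
\label{prop:plug}
Assume \eqref{eq:tail}, and suppose either that $\mu$ is bounded or that
$\int\mu^2<\infty$ and $\alpha<2$. Then $\hat e$ is defined with probability
tending to one, and
\begin{equation}
\frac{\hat e}{e_\nu}=(1+\delta)^{-\beta}\,
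\Bigl(1+O_P\bigl((s\nu)^{-\gamma}\bigr)\Bigr)\,R^{\hat\beta-\beta}.
\label{eq:plug}
\end{equation}
In particular, if $s$ is fixed and $\hat\alpha\to\alpha$ in probability, then
$\hat s\to s$ and $\hat e/e_\nu\to1$ in probability.
\end{proposition}

Taking logarithms gives
\begin{align*}
\Bigl|\ln\frac{\hat e}{e_\nu}\Bigr|\le{}&\beta\,|\ln(1+\delta)|
+O_P\bigl((s\nu)^{-\gamma}\bigr)\\
&+\frac{2\,|\hat\alpha-\alpha|\ln R}{(\hat\alpha+1)(\alpha+1)} .
\end{align*}
The three-term decomposition in Section~IV-F of \cite{xu2026} is the
linearisation of this inequality. Its sampling term vanishes only for
$\alpha<2$.

\begin{remark}[The threshold $\alpha=2$]
\label{rem:threshold}
On the evidence of simulations, \cite{xu2026} attributes the threshold to the
method of proof. For bounded marginals \eqref{eq:varb} confirms this. Under
$\int\mu^2<\infty$ alone, however, $n_\nu/\E n_\nu$ can fail to tend to one in
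probability for every $\alpha>2$. The appendix gives an example, on which
nothing else depends.
\end{remark}

\section{What remains open}
\label{sec:limits}

\paragraph{The tail index is an input.} Like \cite{xu2026}, we bound the effect
of an error in $\hat\alpha$ and not the error itself. The risk bound of
\cite{naulet2021} assumes a codegree condition. We have not examined whether a
bounded marginal could replace it there.

\paragraph{More general tails.} We prove the theorem under the hypothesis of
\cite{xu2026}, an asymptotically pure power law. Slowly varying corrections, the
endpoints $\sigma\in\{0,1\}$ and almost sure limits are treated in
\cite{caron2023}, and we offer no simplification of those results.

\section{Conclusion}

The sampling-rate reduction and its finite-size bounds need only insertion and
thinning for a Poisson process. With one inserted point the mean vertex count
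becomes an integral, which an affine squeeze evaluates together with its
remainder. With two inserted points, inclusion--exclusion bounds its variance.
The statement about the plug-in estimator is then algebra and Chebyshev's
inequality.

\appendices

\section{Proofs}
\label{app:proofs}

\subsection{Proposition~\ref{prop:mean}}

\emph{Means.} Two inserted points are joined with probability $W(x,z)$. By
thinning, one inserted point is isolated with probability $\ee^{-\nu\mu(x)}$.
So \eqref{eq:mecke} gives the exact formulas for $\E e_\nu$ and $\E n_\nu$, with
no use of \eqref{eq:tail}. Put
\begin{equation*}
h(u)=1-\exp(-\nu c\,u^{-\alpha}),\qquad y(x)=\bigl(c/\mu(x)\bigr)^{\sigma},
\end{equation*}
with $h(0)=1$ and $h(\infty)=0$. Then $h$ is decreasing, $0\le h\le1$, and
\begin{equation*}
N:=\E n_\nu/\nu=\int_0^\infty h(y(x))\dd x .
\end{equation*}
For a standard exponential variable $\xi$ we have
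$h(u)=\Prob\bigl((\nu c/\xi)^\sigma>u\bigr)$, so
$\int_0^\infty h=(\nu c)^\sigma\,\E\xi^{-\sigma}=m_\nu$. Write $m=m_\nu$.

\emph{The squeeze.} Let $0<\varepsilon\le\frac12$, and suppose that
\begin{equation}
|y(x)-x|\le\varepsilon\max(x,m)\quad\text{for all }x>\varepsilon m .
\label{eq:hyp}
\end{equation}
With $T=\varepsilon m$, this gives for $x>T$
\begin{equation*}
(1-\varepsilon)(x-T)\;\le\;y(x)\;\le\;(1+\varepsilon)(x+T).
\end{equation*}
Apply $h$ and integrate over $x>T$. Since $0\le h\le1$,
\begin{align*}
N&\le T+\int_0^\infty\!h\bigl((1-\varepsilon)u\bigr)\dd u
   =T+\frac{m}{1-\varepsilon},\\
N&\ge\int_{2T}^\infty h\bigl((1+\varepsilon)u\bigr)\dd u
   \ge\frac{m}{1+\varepsilon}-2T .
\end{align*}
Thus \eqref{eq:hyp} implies $|N/m-1|\le3\varepsilon$.

\emph{Limit.} Condition \eqref{eq:tail} says that $y(x)/x\to1$. As $m\to\infty$,
every fixed $\varepsilon$ satisfies \eqref{eq:hyp} for large $\nu$. This proves
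\eqref{eq:mean}.

\emph{Rate.} Let $r=\min(\rho,1)$. The second-order condition gives
$y(x)=x(1+O(x^{-\rho}))$, so for some $K>0$ we have $|y(x)-x|\le Kx^{1-r}$
whenever $x>K$. Take $\varepsilon=Km^{-r}$. For large $\nu$ we have
$\varepsilon\le\frac12$ and $\varepsilon m\ge K$, and \eqref{eq:hyp} holds
because
\begin{equation*}
Kx^{1-r}\le K\max(x,m)^{1-r}\le\varepsilon\max(x,m).
\end{equation*}
Hence $|N/m-1|\le3Km^{-r}=O(\nu^{-\tau})$.

\emph{Reduction.} Dividing \eqref{eq:mean} at size $s\nu$ by \eqref{eq:mean} at
size $\nu\ge s\nu$ gives \eqref{eq:ratio} and both claims about $\delta$.
Equation \eqref{eq:reduction} and the relation $\E e_\nu\asymp(\E n_\nu)^\beta$
follow from $\E e_\nu\propto\nu^2$ and $(1+\sigma)\beta=2$. \qed

\subsection{Proposition~\ref{prop:var}}

\emph{Edges.} The square $e_\nu^2$ counts ordered pairs of edges. The two edges
are equal, share exactly one endpoint, or are disjoint. By \eqref{eq:mecke}
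these cases have means $\E e_\nu$, $\nu^3\int\mu^2$ and
$\frac14\nu^4(\iint W)^2=(\E e_\nu)^2$. This is \eqref{eq:vare}.

\emph{Vertices.} Insert points of types $x$ and $x'$, and put
\begin{gather*}
a=\nu\mu(x),\qquad b=\nu\mu(x'),\\
k=\nu\!\int W(x,z)W(x',z)\dd z\le b .
\end{gather*}
These are finite for almost all $(x,x')$. Let $A$ and $B$ be the events that the
first and the second inserted point, respectively, have no neighbour among the
original points. By thinning, $A$, $B$ and $A\cap B$ have probabilities
$\ee^{-a}$, $\ee^{-b}$ and $\ee^{-(a+b-k)}$. The covariance of $A$ and $B$, which
is also that of their complements, is therefore
\begin{equation*}
\ee^{-(a+b-k)}\bigl(1-\ee^{-k}\bigr)\le k\,\ee^{-a}.
\end{equation*}
If both inserted points are non-isolated, then they are joined to each other or
$A^c\cap B^c$ occurs. The probability of this is at most
\begin{equation}
(1-\ee^{-a})(1-\ee^{-b})+W(x,x')+k\,\ee^{-a}.
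\label{eq:pair}
\end{equation}
By \eqref{eq:mecke}, $\E[n_\nu(n_\nu-1)]\le(\E n_\nu)^2+2\,\E e_\nu+J$, where
\begin{equation*}
J=\nu^3\!\iint W(x,z)\,\mu(z)\,\ee^{-\nu\mu(x)}\dd x\dd z .
\end{equation*}
Since $\E n_\nu\le2\,\E e_\nu<\infty$, we obtain $\Var(n_\nu)\le4\,\E e_\nu+J$.
Dropping the exponential gives $J\le\nu^3\int\mu^2$, which proves
\eqref{eq:varn}. If $\mu\le M$, then $a\ee^{-a}\le1-\ee^{-a}$ gives
\begin{equation*}
J\le M\nu^2\!\int\nu\mu(x)\,\ee^{-\nu\mu(x)}\dd x\le M\nu\,\E n_\nu ,
\end{equation*}
which proves \eqref{eq:varb}.

\emph{Rates.} Under \eqref{eq:tail}, $\E e_\nu\asymp\nu^2$ and
$\E n_\nu\asymp\nu^{1+\sigma}$. Both variances are $O(\nu^3)$, and
$\Var(n_\nu)=O(\nu^{2+\sigma})$ for bounded $\mu$. This gives \eqref{eq:rates}.
\qed

\subsection{Proposition~\ref{prop:plug}}

Let a tilde denote a count divided by its mean. Under either hypothesis
$0<\gamma<\frac12$. By \eqref{eq:rates} and Chebyshev's inequality, each of
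$\tilde e_\nu$, $\tilde e_{s\nu}$, $\tilde n_\nu$ and $\tilde n_{s\nu}$ is
$1+O_P((s\nu)^{-\gamma})$, so all four are positive with probability tending to
one. On that event \eqref{eq:reduction} gives the identity
\begin{equation*}
\frac{\hat e}{e_\nu}=(1+\delta)^{-\beta}\;
\frac{\tilde e_{s\nu}}{\tilde e_\nu}
\left(\frac{\tilde n_\nu}{\tilde n_{s\nu}}\right)^{\!\beta}
R^{\hat\beta-\beta},
\end{equation*}
and \eqref{eq:plug} follows. For fixed $s$, \eqref{eq:ratio} shows that
$R\to s^{-(1+\sigma)}$ in probability, which gives the last assertion. \qed

\subsection{The example of Remark~\ref{rem:threshold}}

The kernel is an integrable variant of $\mathbf 1[xz<1]$, which is mentioned in
\cite{veitch2015}. Fix $\alpha>2$. Let $W(x,z)=W(z,x)=1$ when $x>1$ and
$0<z\le x^{-\alpha}$, and let $W=0$ elsewhere. Then $\mu(x)=x^{-\alpha}$ for
$x>1$ and $\mu(z)=z^{-\sigma}-1$ for $0<z<1$. So \eqref{eq:tail} holds with
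$c=1$, and $\int\mu$ and $\int\mu^2$ are finite because $2\sigma<1$.

Let $\nu>4^\alpha$. With probability $\exp(-4^\alpha)$ no point has type below
$4^\alpha/\nu$. On this event every non-isolated point has type at most
$\nu^\sigma/4$. Conditioning on the event does not change the law of the points
of type above $4^\alpha/\nu$, so the conditional mean of $n_\nu$ is at most
$\nu^{1+\sigma}/4$. Markov's inequality now gives
\begin{equation*}
\Prob\bigl(n_\nu\le\tfrac12\nu^{1+\sigma}\bigr)\ge\tfrac12\exp(-4^\alpha).
\end{equation*}
But $\E n_\nu/\nu^{1+\sigma}\to\Gamma(1-\sigma)>1$ by \eqref{eq:mean}. Hence
$n_\nu/\E n_\nu$ does not tend to one in probability. \qed

\end{document}
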